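# Homing sequences of Boolean control networks: worst-case automaton size and a tight lower bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Su describe the homing sequences of a Boolean control network (BCN) with $N=2^n$ states by a deterministic finite automaton (DFA) built from its weighted pair graph. Their analysis leaves the worst-case size of this DFA between $2^N-N-1$ and $2^{N(N-1)/2}$. We prove that it is
$$\exp\big(Nr+N/r-O(n^3)\big)=\big((1+o(1))N/\ln N\big)^N,\qquad re^r=N.$$
The lower bound holds for every DFA recognizing the homing sequences, already with one input node and one output node. A search of the DFA finds a shortest homing sequence in time $O(MN^N)$, where $M$ is the number of inputs. We prove that this exponent is optimal under the strong exponential time hypothesis (SETH): for every $\varepsilon>0$ there is $C$ such that no algorithm computes the shortest homing length in time $O(N^{(1-\varepsilon)N})$ for all reconstructible BCNs with one output node and at most $Cn$ input nodes.

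## 1. Introduction

A *homing sequence* is an input sequence after which the observed outputs determine the current state of a system, whatever its initial state was. The notion goes back to Moore [12] and is a basic tool in the testing of finite-state machines [13]. For *Boolean control networks* (BCNs), which model genetic regulation, applying a homing sequence is the first step of the fault diagnosis procedure in [14]. Since each input is an intervention, one wants to know all homing sequences, and in particular the shortest ones.

Zhang, Zhang and Su [16] call a BCN *reconstructible* if it has a homing sequence. For $N$ states and $M$ inputs, they decide this property in time $O(MN^2)$ by using a *weighted pair graph*. To obtain the homing sequences themselves, they turn the graph into a deterministic finite automaton (DFA) $A_{\mathcal V}$. They bound its number of states by $2^{N(N-1)/2}$ and give an example with $2^N-N-1$ states. Two questions remain. How large can $A_{\mathcal V}$ be? And can its cost be avoided by a different automaton, or by a different algorithm?

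The closest earlier results concern a constant output, for which homing sequences are the *reset words* of automata theory. The example just mentioned is of this kind. The minimal DFA for reset words can have $2^N-N$ states (see [9] and its references). Finding a shortest reset word, and hence a shortest homing sequence, is **NP**-hard [7, 13]. However, a shortest reset word can be found in time $2^NMN^{O(1)}$, so reset words cannot yield a lower bound beyond that. For homing sequences, heuristics based on pair automata are developed in [4], and lengths under products of machines are studied in [8]. We know of no earlier superexponential lower bound in $N$ for either question for deterministic machines.

The aim of this paper is to answer both questions. First, we determine the worst-case size of $A_{\mathcal V}$ up to a factor $e^{O(\log^3N)}$. It equals $N^{(1-o(1))N}$, and in the worst case minimization saves at most such a factor. Second, assuming the strong exponential time hypothesis (SETH), we prove that no algorithm finds the shortest homing length in time $N^{(1-\varepsilon)N}M^{O(1)}$. Thus a single output node raises the cost from about $2^N$ to about $N^N$.

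For the second result, a formula with almost $N\log_2N$ variables must fit into $N$ states. We store assignments in permutations of the states, and use convexity to check that repeated readings agree. Several ingredients come from earlier work:

- Variables are grouped to obtain bounds of the form $N^{\Omega(N)}$ in [6].
- Behrend's spheres [3] enforce consistency in the SETH bound for Subset Sum [1].
- Permutations preserving three families of lines in the plane appear in the work of Cohn and Umans [5].
- Equality around a cycle can be enforced by letting neighbours share half of their data, a case of a theorem of Vrana and Christandl [15].

The versions needed here are proved in full.

Section 2 collects the preliminaries. Section 3 determines the size of the DFA. Section 4 proves the lower bound for arbitrary algorithms, and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

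- $[i,j]$: the set of integers $i,i+1,\dots,j$
- $\log$, $\ln$: the logarithms to the bases $2$ and $e$
- $\omega\pi$: the image of $\omega$ under a permutation $\pi$; products of maps are read from left to right
- $r$: the positive solution of $re^r=N$, so that $r=(1+o(1))\ln N$
- $\Phi(N)$: the number $Nr+e^r=Nr+N/r$

Hence $e^{\Phi(N)}=(N/r)^Ne^{N/r}=((1+o(1))N/\ln N)^N$.

### 2.1. Boolean control networks and weighted pair graphs

A *logical control network* has $N$ states and $M$ inputs. A state $x$ has an output $H(x)$, and an input $u$ drives it to a state $xu$. The network is a BCN with $n$ state nodes, $m$ input nodes and $q$ output nodes if $N=2^n$, $M=2^m$ and the outputs lie in $\{0,1\}^q$. Algorithms receive the transition and output tables, that is, the algebraic form used in [16].

Under $U=u_0\dots u_{p-1}$, an initial state $x$ produces the output sequence $H(x),H(xu_0),\dots,H(xU)$. The word $U$ is *homing* if any two states $x,x'$ that produce the same output sequence satisfy $xU=x'U$.

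The vertex set $\mathcal V$ of the weighted pair graph consists of the unordered pairs of different states with equal outputs. An input $u$ labels an edge from $\{x,x'\}$ to $\{xu,x'u\}$ whenever both are vertices. The DFA $A_{\mathcal V}$ of [16, Algorithm 1] is the subset construction of this graph, started at $\mathcal V$. Its state after reading $U$ is therefore
$$G_U=\big\{\{xU,x'U\}\ \big|\ xU\ne x'U,\ \text{and } x,x' \text{ produce the same outputs under }U\big\}.$$
We regard $G_U$ as an undirected graph on the states. The word $U$ is homing iff $G_U=\emptyset$.

Let $|A_{\mathcal V}|$ be the number of different graphs $G_U$. We count the empty graph if it occurs, which adds at most one state to the DFA of [16]. With the empty graph as its only final state, this DFA recognizes the homing sequences.

### 2.2. Satisfiability and the local lemma

SETH [10] states that for every $\eta>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$.

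**Proposition 2.1** (sparsification [11]). *For all $k$ and $\eta>0$ there is $\Delta$ with the following property. From a $k$-CNF formula $\varphi$ with $v$ variables one can compute, in time $2^{\eta v}v^{O(1)}$, at most $2^{\eta v}$ $k$-CNF formulas on the same variables, in which every variable occurs in at most $\Delta$ clauses, such that $\varphi$ is satisfiable iff one of them is.*

The version in [11] bounds the number of clauses by $O(v)$. To obtain the above form, apply it with $\eta/2$ and try all values of the $\lfloor\eta v/2\rfloor$ most frequent variables.

The next statement is the Lovász local lemma [2, Lemma 5.1.1] with weights $2\Pr(E)$.

**Proposition 2.2.** *Consider finitely many events $E$, each determined by some of a set of independent random variables. Assume that for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then with probability at least $\exp(-4\sum_E\Pr(E))$ none of the events occurs.*

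## 3. The size of the finite automaton

### 3.1. An upper bound

We start from the classical description of an experiment by its sets of possible current states [13].

**Proposition 3.1.** *Every network with $N$ states satisfies $|A_{\mathcal V}|\le e^{\Phi(N)}$.*

*Proof.* Fix $U$. For an output sequence $Y$, let $X_Y$ be the set of all $xU$ such that $x$ produces $Y$. Then $\sum_Y|X_Y|\le N$, and $G_U$ is the union of the cliques on the sets $X_Y$. It suffices to count the families of nonempty sets of states with total size at most $N$.

Put $z=r/N=e^{-r}<1$, and give a family of total size $\sigma$ the weight $z^{\sigma-N}$. The families to be counted have weight at least $1$, so their number is at most
$$z^{-N}\prod_{X\neq\emptyset}\big(1+z^{|X|}\big)\le z^{-N}\exp\big((1+z)^N\big)\le\exp(Nr+e^r).\qquad\square$$

### 3.2. An extremal example

In the rest of this section, $N$ is sufficiently large, $k=\lceil er\rceil$, $w=N-3k$ and $W=[1,w]$.

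**Example 3.2.** The states are the elements of $W$ and the pairs $(i,j)\in[1,k]\times[1,3]$. The output is $1$ on the states $(i,3)$ and $0$ elsewhere. Let $\alpha$ be the cycle $(1\,2\,\dots\,w)$. There are two inputs.

- Input $a$ sends $x\in W$ to $x\alpha$. It sends $(i,j)$ to $i\alpha$, except that $(2,2)$ goes to $1\alpha$.
- Input $b$ sends $i\in[1,k]$ to $(i,1)$, and $(i,j)$ to $(i,\min\{j+1,3\})$. It exchanges $w-1$ and $w$, and fixes the other states.

For $N=2^n$, this is a BCN with one input node and one output node.

**Proposition 3.3.** *The network of Example 3.2 is reconstructible and has the following properties.*

1. *Every union of cliques on $W$, each of size at most $k$ and with total size at most $N-4k$, equals $G_U$ for some $U$.*
2. *If $G_U$ and $G_{U'}$ are different graphs on $W$, then for some word $V$ exactly one of $UV$ and $U'V$ is homing.*

*Proof.* Call a word *silent* if it maps $W$ into $W$ and every trajectory starting in $W$ outputs only $0$ under it. Let $\beta$ be the transposition of $w-1$ and $w$. Let $\mu$ send $2$ to $1$ and fix the rest of $W$.

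The words $a$, $ba$ and $bba$ are silent, and act on $W$ as $\alpha$, $\beta\alpha$ and $\mu\alpha$. As $\alpha$ has finite order, silent words also realize $\beta$ and $\mu$. The permutations $\alpha,\beta$ generate the symmetric group, and together with a map of rank $w-1$ they generate all maps $W\to W$. So every such map is realized by a silent word. Appending this word replaces a graph $G_U$ on $W$ by its image, with loops removed.

The word $bbba$ permutes $W$. Trajectories from $[1,k]$ output $1$ after its third letter, and all other outputs of trajectories from $W$ are $0$. By placing silent permutations before and after it, we obtain for every $k$-subset $S\subset W$ a word that fixes $W$ pointwise and deletes exactly the edges between $S$ and $W\setminus S$. We call this *cutting along $S$*.

The graph $G_a$ is the complete graph on $W$. Following $a$ by a silent constant map gives a homing sequence.

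(1) Let the cliques have total size $\sigma\in[1,w-k]$. After $a$, map $W$ onto $[1,\sigma]$. Partition $[1,\sigma]$ into blocks whose sizes are those of the cliques. For each block, complete it to a $k$-set with isolated vertices from $[\sigma+1,w]$, and cut along that set. What remains is the disjoint union of the cliques on the blocks. A final silent word maps each block bijectively onto its prescribed clique.

(2) Assume that $\{x,x'\}\in G_U\setminus G_{U'}$. Send $x$ to $1$, $x'$ to $2$, and the rest of $W$ to $w$. Then cut along $[1,k]$. This turns $G_U$ into the single edge $\{1,2\}$, and $G_{U'}$ into the empty graph. $\square$

Different families of cliques may have the same union. The next proposition shows that this costs little.

**Proposition 3.4.** *There are at least $\exp(\Phi(N)-O(r^3))$ graphs of the form in Proposition 3.3(1).*

*Proof.* Put $\lambda_j=r^j/j!$, so that $\sum_{j\ge0}\lambda_j=e^r$ and $\sum_{j\ge0}j\lambda_j=N$. For $j\ge k$ we have $\lambda_j\le1$ and $\lambda_{j+1}\le\lambda_j/e$. Let $n_j=\lfloor\lambda_j\rfloor$ for $j\in[3,k]$, and put $\nu=\sum n_j$ and $\sigma=\sum jn_j$. Then
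$$\nu\ge e^r-O(r^2),\qquad N-O(r^2)\le\sigma\le N-r-r^2\le N-4k.$$
Fix a set $Z$ of $\sigma$ elements, partitioned into $n_j$ blocks of size $j$ for each $j$. For $f:Z\to W$, let $G(f)$ be the union of the cliques $f(B)$ over the blocks $B$.

For $l\in[1,3]$, an *$l$-circuit* is a sequence $(x_1,y_1,\dots,x_l,y_l)$ in which $x_i\ne y_i$ lie in a block $B_i$, and the blocks $B_i$ are pairwise different. We say that $f$ *closes* it if $f(y_i)=f(x_{i+1})$ for all $i$, with indices modulo $l$. For a uniformly random $f$, this has probability $w^{-l}$.

There are at most $(\sigma k)^l$ $l$-circuits, and at most $2lk(\sigma k)^{l-1}$ of them contain a given element. Since $\sigma\le w$, the probabilities of all circuits sum to at most $3k^3$. Those of the circuits meeting a given circuit sum to at most $72k^3/w\le1/4$. By Proposition 2.2, at least $w^\sigma e^{-12k^3}$ maps close no circuit.

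Let $f$ be such a map. It is injective on every block, every edge of $G(f)$ comes from exactly one block, and every triangle of $G(f)$ lies in a single $f(B)$. Hence the sets $f(B)$ are exactly the maximal cliques of $G(f)$ with more than one vertex. So $G(f)$ determines $f$ up to permutations inside blocks and permutations of blocks of equal size. Since $n_j!\le eN(\lambda_j/e)^{n_j}$, the number of these symmetries is
$$\prod_{j=3}^k(j!)^{n_j}\,n_j!\le(eN)^kr^\sigma e^{-\nu}.$$
The number of graphs is therefore at least
$$e^{-12k^3}(eN)^{-k}(w/r)^\sigma e^\nu.$$
As $\ln(w/r)=r-O(k/N)$, its logarithm is at least $Nr+e^r-O(r^3)$. $\square$

By Proposition 3.3(2), words giving different graphs on $W$ lead to different states in any DFA for the homing sequences. Combining the three propositions gives the following theorem.

**Theorem 3.5.** *Every BCN with $N=2^n$ states satisfies $|A_{\mathcal V}|\le e^{\Phi(N)}$. For every sufficiently large $n$, there is a reconstructible BCN with $n$ state nodes, one input node and one output node such that every DFA recognizing its homing sequences has at least $e^{\Phi(N)-O(n^3)}$ states.*

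## 4. Main results: using permutations to bound the cost of a shortest homing sequence

Theorem 3.5 applies to methods that build a DFA. In this section we treat arbitrary algorithms. We first construct an equality test from permutations, then show how a homing sequence executes a program, and finally write a program for satisfiability.

### 4.1. How to use permutations to test equality

The following convexity argument will be used twice.

**Proposition 4.1.** *Let $(a_j,b_j)$, $j\in[1,l+1]$, be pairs of vectors in a Euclidean space, with $(a_{l+1},b_{l+1})=(a_1,b_1)$. Assume that all $b_j$ have the same norm, and that*
$$a_j+jb_j=a_{j+1}+jb_{j+1},\qquad j\in[1,l].$$
*Then all the pairs are equal.*

*Proof.* Adding the equations gives $\sum_{j=1}^lj(b_j-b_{j+1})=0$, that is, $\sum_{j=1}^lb_j=lb_1$. Therefore
$$\sum_{j=1}^l\|b_j-b_1\|^2=2l\|b_1\|^2-2\Big\langle\sum_{j=1}^lb_j,\ b_1\Big\rangle=0.$$
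So the $b_j$ are equal, and the equations then show that the $a_j$ are equal. $\square$

A permutation of $D$ points holds about $D\log D$ bits. Nearly all of them can be used to compare any fixed number of strings.

**Proposition 4.2.** *Fix $\Delta\ge1$ and $\delta\in(0,1)$. There is a constant $\rho$ such that for every sufficiently large square $D=s^2$ there is an integer $J$ with*
$$(1-\delta)D\log D\le\rho J\le D\log D$$
*and the following property. For each $l\in[1,\Delta]$, there are maps $g_1,\dots,g_l$ from $\{0,1\}^{\rho J}$ to the permutations of $D$ points such that:*

1. *$g_1(\xi_1)\cdots g_l(\xi_l)$ is the identity iff $\xi_1=\dots=\xi_l$;*
2. *each $g_j(\xi)$ is a product of $2J$ factors, each depending only on a fixed set of $\rho$ bits of $\xi$, and the tables of the factors can be computed in time $D^{O(1)}$.*

*Proof.* **Encoding the strings.** Let $d$ be a large integer. On the pairs $(a,b)$ with $a,b\in[0,2^d-1]^d$, the quantity $\|b\|^2$ takes at most $2^{3d}$ values. So with $\rho=2d^2-3d$, we can identify $\{0,1\}^\rho$ with a set of such pairs on which $\|b\|$ is constant. For $j\in[1,\Delta]$, the vector $a+jb$ can be written with $\kappa=d(d+\Delta)$ bits. Fix $d$ so that $1-\delta<\rho/(2\kappa)<1$.

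A string $\xi\in\{0,1\}^{\rho J}$ now consists of $J$ pieces $(a,b)$. Let $E_j(\xi)$ be the string of $\kappa J$ bits that lists their vectors $a+jb$.

**Constructing the permutations.** Take $\Omega=[1,s]^2$ as the set of points. A *$j$-line* is a nonempty level set of $(x,y)\mapsto x+jy$ in $\Omega$. For each $j\in[1,\Delta]$ there are at most $(\Delta+1)s$ of them.

For a $j$-line with points $\omega_1,\dots,\omega_p$, let $c_i$ be the cycle $(\omega_1\dots\omega_i)$. For $i=p,p-1,\dots,2$ in this order, list the permutations
$$c_i,\ c_i^2,\ c_i^4,\ \dots,\ c_i^{2^{\lfloor\log i\rfloor-1}}.$$
The product of a sublist has the form $c_p^{e_p}\cdots c_2^{e_2}$ with $0\le e_i<i$. All factors after the first fix $\omega_p$, so the preimage of $\omega_p$ determines $e_p$. Cancelling the first factor and repeating, we see that different sublists have different products. The list has length at least $\log p!-p\ge p\log(p/2e)$.

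Concatenate the lists of all $j$-lines. The lines are disjoint, so different sublists still have different products. By convexity, the total length is at least
$$\Lambda=D\log\frac{s}{2e(\Delta+1)}=\tfrac12D\log D-O(D).$$
Put $J=\lfloor\Lambda/\kappa\rfloor$. The required bounds on $\rho J$ hold for large $s$.

Let $h_j(\xi)$ be the product of the sublist that $E_j(\xi)$ selects from the first $\kappa J$ entries. Then $h_j(\xi)$ preserves every $j$-line, determines $E_j(\xi)$, and is a product of $J$ factors, each depending on one piece of $\xi$. Given $l$, put $h_0=h_l$ and
$$g_j(\xi)=h_{j-1}(\xi)^{-1}h_j(\xi),\qquad j\in[1,l].$$
This gives (2). It remains to prove (1).

"if": When the strings are equal, the product telescopes.

"only if": Put $\xi_{l+1}=\xi_1$ and $\pi_j=h_j(\xi_j)h_j(\xi_{j+1})^{-1}$. The product in (1) is conjugate to $\pi_1\cdots\pi_l$, which is therefore the identity. Define $a_j,b_j\in\mathbb R^\Omega$ by
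$$(a_j(\omega),b_j(\omega))=\omega\pi_1\cdots\pi_{j-1},\qquad j\in[1,l+1].$$
Each $b_j$ is a rearrangement of $b_1$, and $\pi_j$ preserves the $j$-lines. So Proposition 4.1 applies, and every $\pi_j$ is the identity.

It follows that $E_j(\xi_j)=E_j(\xi_{j+1})$ for all $j\in[1,l]$. For each $i\in[1,J]$, the $i$-th pieces of $\xi_1,\dots,\xi_{l+1}$ thus satisfy the assumptions of Proposition 4.1, and are equal. $\square$

### 4.2. How to use a homing sequence to execute a program

A *program* has $R$ Boolean registers and $t$ *boards*, each a copy of $[1,D]$. It is a sequence of $I$ instructions of three kinds, where $c\ge1$ is a constant.

- A *guess* writes an arbitrary bit into a specified register.
- A *test* reads at most $c$ specified registers, and requires their values to lie in a given nonempty set.
- A *move* reads at most $c$ specified registers, and applies to a specified board a permutation that depends on the values read.

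No register is read before it has been written. The program *accepts* if the guesses can be chosen so that all tests pass and, on every board, the product of the applied permutations is the identity.

**Proposition 4.3.** *Given a program and an integer $B\ge1$, put $T=D+2+\lceil I/B\rceil$. There is a network with outputs in $\{0,1\}$, with at most $T2^{cB}$ inputs, and with*
$$(D+1)(t+1)+2R+T+1$$
*states, whose shortest homing sequence has length $T$ if the program accepts, and $T+1$ otherwise. It can be constructed in time polynomial in these numbers and $I$. The same holds with any larger numbers of states and inputs.*

*Proof.* There are three kinds of states:

- *board states* $(\omega,i)\in[0,D]\times[0,t]$, which include an extra point $0$ and an extra board $0$;
- *register states* $\langle i,\beta\rangle$, with $i\in[1,R]$ and $\beta\in\{0,1\}$;
- *clock states* $z_0,\dots,z_T$.

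The output is $1$ exactly on the board states $(0,i)$.

Each input belongs to a *stage* $\tau\in[1,T]$. It sends $z_{\tau-1}$ to $z_\tau$ and fixes the other clock states. It acts on the remaining states as follows.

Each of the stages $1,\dots,D+1$ has one input. It sends $(\omega,i)$ to $((\omega+1)\bmod(D+1),i)$ and fixes the register states.

The stages $D+2,\dots,T-1$ correspond to consecutive batches of at most $B$ instructions. Such a stage has one input for every *transcript* of its batch. A transcript gives a bit for each guess, and claimed register values for each test and move, such that the claimed values pass the tests. There are between $1$ and $2^{cB}$ transcripts. The input acts by composing the following maps in program order. Each map fixes all states that it does not mention.

- Guessing $\beta$ for register $i$ sends both $\langle i,0\rangle$ and $\langle i,1\rangle$ to $\langle i,\beta\rangle$.
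- Claiming that register $i$ holds $\beta$ sends $\langle i,1-\beta\rangle$ to $z_0$.
- A move on board $i$, whose claimed values select $\pi$, sends $(\omega,i)$ to $(\omega\pi,i)$ for $\omega\in[1,D]$.

Stage $T$ has one input. It sends $(\omega,i)$ to $(\omega,0)$, and every register state to $z_T$.

The register and clock states form an invariant set with output $0$, and $z_T$ is fixed by all inputs. Hence a homing sequence sends all these states to $z_T$. To do so for $z_0$, it must contain inputs of the stages $1,\dots,T$ in this order. So it has length at least $T$, and if its length is $T$, then its $\tau$-th input belongs to stage $\tau$. Call a word of this form *ordered*.

Consider an ordered word. It sends all clock states to $z_T$. If every claim about register $i$ agrees with the latest guess for it, then the two states of this register also end in $z_T$. Otherwise, the first false claim sends their trajectories to $z_0$, where they stay because stage $1$ is over. Thus all register and clock states end in $z_T$ iff the word describes an actual execution that passes all tests.

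A trajectory from $(\omega,i)$ outputs $1$ exactly once during the times $0,\dots,D$, at a time that determines $\omega$. It is back at $(\omega,i)$ at time $D+1$, and its output is constant from then on. Hence board states are distinguished from all other states, and two board states produce the same outputs iff they have the same $\omega$.

This trajectory ends in $(\omega\pi_i,0)$, where $\pi_i$ is the product applied to board $i$, extended by $0\pi_i=0$. Since $\pi_0$ is the identity, the outputs determine the final state of every such trajectory iff all $\pi_i$ are the identity. So a homing sequence of length $T$ exists iff the program accepts.

The input of stage $T$ followed by any ordered word is always homing. Indeed, after its first letter only clock states and states of board $0$ are occupied. The former are then merged, and the latter are distinguished from them and from each other.

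Finally, inputs may be duplicated, and one may add states with output $0$ that every input sends to $z_T$. Neither changes the shortest homing length. $\square$

### 4.3. Encoding a formula

**Proposition 4.4.** *Fix $k$, $\Delta$ and $\delta\in(0,1)$. There is an integer $C_0$ with the following property. Let $\varphi$ be a $k$-CNF formula with nonempty clauses and sufficiently many variables $v$, each occurring in at most $\Delta$ clauses. In polynomial time one can construct an integer $T$ and a network as in Proposition 4.3, with at most $(1+\delta)v/\log v$ states and at most $v^{C_0}$ inputs, whose shortest homing length is $T$ if $\varphi$ is satisfiable, and $T+1$ otherwise.*

*Proof.* Put $K=\lceil\log^2v\rceil$, and divide the clauses into $K$ groups of at most $\lceil\Delta v/K\rceil$ clauses. The *type* of a variable is the set of groups in which it occurs. There are at most $(K+1)^\Delta$ types.

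Let $D$ be the least square that is at least $v/K^{\Delta+2}$. Then $D=o(v/\log v)$ and $\log D=(1-o(1))\log v$. Apply Proposition 4.2 with $\delta/4$, and put $P=\rho J$. Divide the variables of each type into *packets* of exactly $P$ variables, completing the last packet with dummy variables assigned to that type. The number of dummy variables is at most
$$(K+1)^\Delta D\log D=o(v/K).$$
The number $t$ of packets is therefore at most $(1+o(1))v/P$. We give each packet its own board. Since $P\ge(1-\delta/4)D\log D$, we have
$$(D+1)(t+1)\le\big(1+\delta/3+o(1)\big)\,v/\log v.\tag{4.1}$$

The program treats the groups in order, reusing the same registers. For each group it performs three steps.

1. It guesses the values of all packets whose type contains the group.
2. It tests the clauses of the group.
3. For each of these packets, it applies $g_j(\xi)$ to the board of the packet by $2J$ moves. Here $\xi$ is the value just guessed, the present group is the $j$-th of the $l$ groups in the packet's type, and $g_1,\dots,g_l$ come from Proposition 4.2.

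By Proposition 4.2(1), the product on a board is the identity iff all guesses for its packet agree. Hence the program accepts iff $\varphi$ is satisfiable.

Every variable guessed in step 1 either occurs in the group or is a dummy. So $R=O(v/K)=o(v/\log v)$ registers suffice. Each packet is treated at most $\Delta$ times, so
$$I\le\Delta t(P+2J)+\Delta v=O(v).$$
Each instruction reads at most $c=\max\{k,\rho\}$ registers.

Choose $B=O(\log v)$ so that $I/B\le(\delta/3)v/\log v$, and apply Proposition 4.3. By (4.1), the network has at most $(1+2\delta/3+o(1))v/\log v$ states. It has at most $T2^{cB}=v^{O(1)}$ inputs. $\square$

### 4.4. Computational complexity analysis

We can now prove the main result.

**Theorem 4.5.** *Consider BCNs with $N=2^n$ states and $M$ inputs.*

1. *A breadth-first search of $A_{\mathcal V}$ finds a shortest homing sequence of a reconstructible BCN in time $e^{\Phi(N)}MN^{O(1)}=O(MN^N)$.*
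2. *Assume SETH. For every $\varepsilon\in(0,1)$ there is $C$ such that no algorithm computes the shortest homing length in time $O(N^{(1-\varepsilon)N})$ for all reconstructible BCNs with one output node and at most $Cn$ input nodes. This remains true if the algorithm is given an integer $T$ such that the answer is $T$ or $T+1$.*

*Proof.* (1) The search looks for a shortest path from $\mathcal V$ to the empty graph. It visits at most $e^{\Phi(N)}$ graphs by Proposition 3.1. Each transition can be computed and looked up in time $N^{O(1)}$.

(2) Put $\delta=\varepsilon/2$ and $\eta=\varepsilon/15$. Take $k$ from SETH for this $\eta$, take $\Delta$ from Proposition 2.1, and take $C_0$ from Proposition 4.4. Let $C=2C_0$, and assume that the stated algorithm exists.

Given a $k$-CNF formula with a large number $v$ of variables, apply Proposition 2.1. Let $N$ be the largest power of $2$ for which
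$$v':=\lfloor(1-\delta)N\log N\rfloor\le v.$$
For large $v$, we have $v'\ge v/3$ and $N\le v'\le N^2$. In each sparse formula, try all assignments of the first $v-v'$ variables, and discard those that falsify a clause. Apply Proposition 4.4 to each remaining formula on $v'$ variables.

Each resulting network has at most $(1+\delta)v'/\log v'\le N$ states and at most $N^{2C_0}$ inputs. Enlarge it, as in Proposition 4.3, to exactly $N=2^n$ states and $2^{Cn}$ inputs. It is then a reconstructible BCN with one output node.

Since $1-\varepsilon\le(1-\delta)^2$, the assumed algorithm decides whether its shortest homing length is $T$ in time
$$O\big(2^{(1-\varepsilon)N\log N}\big)=O\big(2^{(1-\delta)v'}\big).$$
So the satisfiability of the original formula is decided in time
$$2^{\eta v}\,2^{v-v'}\,2^{(1-\delta)v'}v^{O(1)}\le2^{(1+\eta-\delta/3)v}v^{O(1)}=2^{(1-\varepsilon/10)v}v^{O(1)}.$$
This is $O(2^{(1-\eta)v})$, which contradicts the choice of $k$. $\square$

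**Remark 4.1.** The weaker exponential time hypothesis states that, for some $\gamma>0$, 3-SAT cannot be decided in time $O(2^{\gamma v})$. It already excludes time $2^{o(N\log N)}M^{O(1)}$. Indeed, apply Propositions 2.1 and 4.4 with $k=3$, and round the numbers of states and inputs up to powers of $2$. Then $N\log N=O(v)$, so such an algorithm would decide 3-SAT in time $2^{(\eta+o(1))v}$ for every $\eta>0$.

## 5. Concluding remarks

We showed that the bound $2^{N(N-1)/2}$ of [16] on the size of $A_{\mathcal V}$ can be lowered to $e^{\Phi(N)}$. In the worst case no DFA for the homing sequences improves on this by more than a factor $e^{O(n^3)}$, even with one input node and one output node. Under SETH, searching $A_{\mathcal V}$ for a shortest homing sequence is also optimal among all algorithms, up to a factor $1-o(1)$ in the exponent. Deciding whether a homing sequence exists remains polynomial in $N$ and $M$ by [16].

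The networks in Theorem 4.5(2) use $Cn$ input nodes, with $C$ depending on $\varepsilon$, and contain states that no experiment distinguishes. We do not know whether the same time bound holds with one input node, or when all states are pairwise distinguishable.
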